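# The Limits of Diagonal Weighting in Computational Learning and Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares regression can be weighted in the parameter space and in the data space, and Engquist, Ren and Yang (2022) proposed doing both at once. We determine how far this method can be improved when the two weights are diagonal but otherwise arbitrary. For every sample size $N$ and every diagonal prior covariance on $P$ coefficients, we find, up to absolute constants, the worst-case ratio between the error of the best weighted solution and the Bayes error. For an isotropic prior the ratio has order $\min\{P,1+\sqrt{(N-P)_+}\}$. For square systems with prior variances $k^{-2\gamma}$ it has order $P^{\min\{\gamma,1\}}$, compared with $P$ when only the parameters are weighted. The lower bounds come from explicit feature matrices. The matching upper bounds combine data selection with a clipped version of the prior. Polynomial losses also occur for Fourier features at nonuniform nodes and for matrices with algebraically decaying singular values.

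## 1 Introduction

Suppose that we observe $N$ noisy values of a function $f_\theta=\sum_{k=1}^P\theta_k\varphi_k$, where the features $\varphi_k$ are orthonormal in $L^2$. With $\Psi_{jk}=\varphi_k(x_j)$, the observations are

$$y^\delta=\Psi\theta+\delta. \tag{1}$$

The Fourier model has $\varphi_k(x)=e^{\mathfrak i(k-1)x}$. Equation (1) also describes a discretized linear inverse problem, so we allow any $\Psi\in\mathbb C^{N\times P}$.

Weighted least squares uses a data weight $D$ and a parameter weight $W$. It finds the minimizer $\widehat w$ of $\|D(\Psi Ww-y^\delta)\|_2$ with the smallest norm, and returns

$$\widehat\theta=W\widehat w=W(D\Psi W)^+Dy^\delta, \tag{2}$$

where $^+$ is the Moore–Penrose inverse. Its generalization error is

$$\mathcal E(D,W):=\mathbb E\|f_{\widehat\theta}-f_\theta\|_{L^2}^2=\mathbb E\|\widehat\theta-\theta\|_2^2, \tag{3}$$

averaged over $\theta$ and $\delta$. We ask how close (3) can come to the Bayes error when each sample and each feature receives its own weight.

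**Previous work on weighted least squares.** Xie et al. (2022) analyzed the Fourier model on a uniform grid, with prior variances proportional to $k^{-2\gamma}$. They took $D=I$, $W_{kk}=k^{-\beta}$ for $k\le p$, and $W_{kk}=0$ for $k>p$. Engquist et al. (2022) added noise and the data weight $D_{jj}=j^{-\alpha}$, and computed the resulting error. For general features they rotated both weights into the singular bases of $\Psi$, remarking that exact knowledge of these bases is only a convenience. This leaves open what the two diagonal weights can achieve without that rotation.

Wu and Xu (2020) and Amari et al. (2021) optimized parameter weights for large random designs, and Oravkin and Rebeschini (2021) found the best linear interpolator. Spectral truncation is known to compare well with ridge regression (Dhillon et al., 2013; Kim et al., 2026). In the negative direction, Seidman (1980) showed that least squares on a prescribed sequence of subspaces can diverge for an ill-posed problem. Worst-case ratios have recently been obtained for weighted data selection (Hanneke et al., 2025; Zhang, 2026; Liu and Wang, 2026). There the selector sees the labels, has a sample budget, and is judged by training loss. We know of no earlier bound that separates all diagonal pairs $(D,W)$ from the Bayes error by a growing factor.

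Our upper bounds use volume sampling identities of Ben-Tal and Teboulle (1990), Avron and Boutsidis (2013), and Dereziński and Warmuth (2017). These readily give a ratio of at most $\min\{N,P\}+1$. We also use the idea, due to Dereziński et al. (2020) and Mutný et al. (2020), that determinantal subsampling acts like a ridge penalty. Their formulas already imply a bounded ratio in the special case of an isotropic prior with $N\le P$.

**Main contributions of this work.** First, we determine the worst-case loss when only the parameters are weighted (Section 3). Second, we determine it when both weights are used (Section 4). This is our main result. It holds for every $N$, every $P$ and every sequence of prior variances, and it shows exactly when the data weight improves the order of the loss. Third, we prove polynomial lower bounds for Fourier features and for algebraically decaying singular values, the two types of model considered by Engquist et al. (Section 5). All proofs are in Appendix A.

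## 2 Diagonally weighted least-squares formulation

Three assumptions are in force throughout.

- **(A-I)** The vector $\theta$ has mean zero and covariance $K=\operatorname{diag}(\kappa_1,\dots,\kappa_P)$, where $\kappa_1\ge\dots\ge\kappa_P>0$.
- **(A-II)** The noise $\delta$ is independent of $\theta$, with mean zero and covariance $\sigma^2I$, where $\sigma>0$.
- **(A-III)** The weights may depend on $\Psi$, $K$ and $\sigma$ in any way, but not on $y^\delta$.

Zero weights are allowed. Diagonal weights therefore include every choice of $\alpha,\beta,p$ above, as well as every selection of samples and features. We write $I_S$ for the diagonal projector onto an index set $S$.

The smallest error of any linear estimator is

$$\mathcal E_*=\operatorname{tr}\big(K^{-1}+\sigma^{-2}\Psi^*\Psi\big)^{-1}. \tag{4}$$

It is attained by ridge regression with penalty $\sigma^2\theta^*K^{-1}\theta$. We call it the Bayes error, since no estimator improves on it when $\theta$ and $\delta$ are Gaussian (circularly symmetric in the complex case).

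Unrestricted weights come within a factor of two of (4). The following standard observation is a Bayesian version of the comparison in Dhillon et al. (2013).

**Proposition 2.1 (Unrestricted weights).** *For every $\Psi,K,\sigma$ there is a matrix $W$ with $\mathcal E(I,W)\le2\mathcal E_*$. For Fourier features on the uniform grid $x_j=2\pi j/N$, it can be taken diagonal.*

The uniform grid thus hides any limitation of diagonal weights. To measure that limitation in general, define

$$\rho_1(N,K):=\sup_{\Psi,\sigma}\ \inf_{W\text{ diagonal}}\frac{\mathcal E(I,W)}{\mathcal E_*},\qquad
\rho_2(N,K):=\sup_{\Psi,\sigma}\ \inf_{D,W\text{ diagonal}}\frac{\mathcal E(D,W)}{\mathcal E_*}. \tag{5}$$

Clearly $1\le\rho_2\le\rho_1$. Neither ratio changes when $K$ is multiplied by a constant, so we do not normalize $K$. The answers involve the head and tail sums

$$H(a):=\sum_{k\le a}\kappa_k,\qquad T(j):=\sum_{k>j}\kappa_k,$$

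where $\kappa_k=0$ for $k>P$.

## 3 Generalization error for weighting the parameters only

We begin with $D=I$, which includes the method of Xie et al. (2022).

**Theorem 3.1 (One weight).** *Let $M_1:=\min\{N,P,\operatorname{tr}K/T(N)\}$, where the last entry is infinite if $N\ge P$. Then*

$$\frac{M_1}{12}\le\rho_1(N,K)\le2M_1.$$

*More precisely, there is a real matrix $\Psi$ for which $\mathcal E_*\le3\operatorname{tr}K/M_1$, while $\mathcal E(I,W)\ge\operatorname{tr}K/4$ for every diagonal $W$.*

The estimator $\widehat\theta=0$ has error $\operatorname{tr}K$. On this example, therefore, no diagonal parameter weight does much better than ignoring the data.

The example measures consecutive differences of the normalized coefficients accurately, and their mean very poorly. Ridge regression integrates the differences and sets the mean almost to zero, which spreads one unit of uncertainty over all the coefficients. The solution (2) must either fit the noisy mean or set some coefficient to zero. In the second case, the error in that coefficient propagates along the chain of differences. A data weight repairs this example by discarding the poor measurement.

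## 4 Error bounds for weighting both parameters and data

Call an integer $m$ with $1\le m<P$ *admissible* if there is an integer $a\ge1$ such that

$$am\le N\qquad\text{and}\qquad m\,\big[\,T(N-am)+\kappa_{P-m}\,\big]\le H(a). \tag{6}$$

Let $M_2=M_2(N,K)$ be the largest admissible integer, and put $M_2=1$ if there is none.

**Theorem 4.1 (Two weights).** *For all $N$, $P$ and $K$,*

$$\frac{M_2}{200}\le\rho_2(N,K)\le41\,M_2.$$

*The lower bound holds for an explicit real matrix $\Psi$.*

Condition (6) describes the hardest problem. About $a$ leading coefficients are each measured about $m$ times, so averaging reduces their error from $H(a)$ to $H(a)/m$. The repetitions use up about $am$ samples, which leaves the tail $T(N-am)$ unobserved. Other coefficients, including about $m$ weak ones, are linked by a chain of differences. Leaving the mean of the chain undetermined adds an error of order at most $H(a)/m+\kappa_{P-m}$.

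The poor measurement of this mean is now hidden in the differences between the repeated samples. A weighted fit that averages two repetitions necessarily uses it, and the obstruction of Section 3 returns. A fit that never averages has error of order $H(a)$. The upper bound says that no other matrix is worse by more than a constant factor.

**Corollary 4.2 (Isotropic and algebraic priors).** *For $K=I$, with absolute constants,*

$$\rho_2(N,I)\asymp\min\big\{P,\ 1+\sqrt{(N-P)_+}\big\}.$$

*For $\kappa_k=k^{-2\gamma}$ and a fixed integer $\mu\ge2$, the order of $\rho_2$ is as follows, with constants depending only on $\gamma$ and $\mu$.*

| | $0\le\gamma<\frac12$ | $\gamma=\frac12$ | $\frac12<\gamma<1$ | $\gamma\ge1$ |
|---|---|---|---|---|
| $P=\mu N$ | $1$ | $\log P$ | $P^{2\gamma-1}$ | $P$ |
| $N=P$ | $P^{\gamma}$ | $P^{1/2}$ | $P^{\gamma}$ | $P$ |
| $N=\mu P$ | $P^{1/(2-2\gamma)}$ | $P$ | $P$ | $P$ |

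*In the first row $\rho_1\asymp\rho_2$. In the other two rows $\rho_1\asymp P$.*

The data weight of Engquist et al. can thus give a polynomial improvement over every parameter weight. For square systems with an isotropic prior, it lowers the worst-case ratio from order $P$ to a constant. This advantage disappears as the prior becomes smoother. For $\gamma\ge1$ and large $P$, the proof gives a square matrix with $\mathcal E_*=O(1/P)$ on which every diagonal pair has error at least $1/12$.

**Selecting the weights.** The upper bound in Theorem 4.1 is always attained by one of two forms:

$$D=I,\quad W=I_S,\qquad\text{or}\qquad D=I_R,\quad W=\operatorname{diag}\big(\min\{\kappa_k,\kappa_{a+1}\}\big)^{1/2},$$

where $0\le a<P$ and the sets $R,S$ are obtained by volume sampling. The second form interpolates part of the data, using a prior whose largest variances have been clipped. Clipping limits the noise that interpolation can place on the most important coefficients.

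## 5 Extension to Fourier features and smoothing operators

The matrices in Theorem 4.1 are designed to be extremal. Polynomial losses also occur in more familiar models. In this section $\kappa_k=k^{-2\gamma}$.

**Theorem 5.1 (Fourier features).** *Let $\gamma\ge0$, $P\ge2$ and $N\ge(P-1)\lceil\sqrt P\rceil$. There are distinct nodes $x_1,\dots,x_N$ and a noise level $\sigma$ such that, for $\Psi_{jk}=e^{\mathfrak i(k-1)x_j}$ and all diagonal $D,W$,*

$$\mathcal E(D,W)\ge\frac{\sqrt P}{12\cdot4^\gamma}\,\mathcal E_*.$$

The nodes form small clusters around a uniform grid from which one point is missing. The factor of two in Proposition 2.1 is therefore a property of the grid rather than of the Fourier features.

**Theorem 5.2 (Algebraic singular values).** *Let $\gamma>1/2$, $\zeta>0$ and $r=(2\gamma-1)/(\gamma+\zeta)$. There is $c>0$ such that the following holds for all sufficiently small $\sigma$ and all $P\ge\sigma^{-c}$. For some $P\times P$ matrix with singular values exactly $k^{-\zeta}$, a truncated singular value decomposition has error $O(\sigma^r)$, while all diagonal $D,W$ satisfy*

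$$\mathcal E(D,W)\gtrsim\sigma^{\,r\left(1-\frac1{4\gamma}\right)}.$$

*All constants depend only on $\gamma$ and $\zeta$.*

The rotated weights in Engquist et al. (2022, Theorem 5.1), restricted to $p$ modes, give a truncated singular value decomposition. Theorem 5.2 shows that omitting the rotation can worsen the rate of convergence, however the diagonal weights are tuned. The example has $p\ll P$, whereas their theorem is stated for $p\sim P$. It does not rule out the use of approximate singular bases.

## 6 Concluding remarks

We have found the order of the worst-case loss of diagonal weighting for every diagonal prior and every sample size. A second weight can reduce this loss substantially. In general, however, the two weights together cannot replace a ridge penalty or a spectral cutoff.

The lower bounds concern the exact solution (2) under (A-III). They do not cover early stopping or weights that depend on the observed values. We have not optimized the absolute constants, and we do not claim that the exponents in Section 5 are sharp.

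## Supplementary Material

## A Proof of main results

We work with the normalized variables

$$z=K^{-1/2}\theta,\qquad \xi=\delta/\sigma,\qquad A=\Psi K^{1/2}/\sigma,\qquad y=y^\delta/\sigma=Az+\xi.$$

The coordinates of $z$ and $\xi$ are orthonormal random variables. Every matrix $A$ arises from some $\Psi$. Formula (2) becomes

$$\widehat z=W'(DAW')^+Dy,\qquad W'=K^{-1/2}W,$$

and $W'$ is diagonal exactly when $W$ is. With $\epsilon=\widehat z-z$ and $\|x\|_K^2=x^*Kx$, the error is $\mathcal E=\mathbb E\|\epsilon\|_K^2$.

Set

$$C=(I+A^*A)^{-1},\qquad z_*=CA^*y,\qquad \tau=\operatorname{tr}(I+AA^*)^{-1}\in(0,N].$$

The vector $z-z_*$ has covariance $C$ and is uncorrelated with $y$. Every linear estimator therefore satisfies

$$\mathcal E=\mathcal E_*+\mathbb E\|\widehat z-z_*\|_K^2,\qquad \mathcal E_*=\operatorname{tr}(KC). \tag{7}$$

The diagonal entries of $C$ lie in $[0,1]$ and sum to $P-N+\tau$. Since the $\kappa_k$ are nonincreasing,

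$$\mathcal E_*\ge T(j)\qquad\text{for every integer }j\ge N-\tau. \tag{8}$$

We write $\mathbb E_{\mathrm s}$ for expectation over sampled index sets and $\mathbf e_k$ for coordinate vectors. Empty determinants equal one.

### A.1 Proofs of Lemmas A.1–A.3

The first lemma collects known properties of volume sampling; see Dereziński and Warmuth (2017). We include a proof in the form we need.

**Lemma A.1.** *Let $X\in\mathbb C^{n\times d}$ have rank $d$. Choose a set $\mathcal B$ of $d$ rows with probability $|\det X_{\mathcal B}|^2/\det(X^*X)$, and define the matrix $B$ by $Bb=X_{\mathcal B}^{-1}b_{\mathcal B}$. Then, for every $b\in\mathbb C^n$,*

$$\mathbb E_{\mathrm s}B=X^+,\qquad
\mathbb E_{\mathrm s}[Bbb^*B^*]\preceq\|b\|^2(X^*X)^{-1},\qquad
\mathbb E_{\mathrm s}[BB^*]\preceq(n-d+1)(X^*X)^{-1}.$$

*Proof.* Replacing $X$ by $XZ$, with $Z$ invertible, preserves the distribution and all three claims. We may thus assume $X^*X=I$. Write $b=Xc+b_\perp$ with $X^*b_\perp=0$, so that $Bb=c+Bb_\perp$.

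Let $X'$ be $X$ with its first column replaced by $b_\perp$. Cramer's rule and the Cauchy–Binet formula give

$$\mathbb E_{\mathrm s}(Bb_\perp)_1=\det(X^*X')=0,\qquad
\mathbb E_{\mathrm s}|(Bb_\perp)_1|^2\le\det(X'^*X')=\|b_\perp\|^2.$$

Taking $Z$ unitary gives the same in every direction. Hence $\mathbb E_{\mathrm s}Bb=c$ and $\mathbb E_{\mathrm s}[Bbb^*B^*]\preceq cc^*+\|b_\perp\|^2I$. This proves the first two claims. Summing over an orthonormal basis of vectors $b$ proves the third. ∎

**Lemma A.2 (Three choices of weights).**

*(i) Some set $S$ satisfies $\mathcal E(I,I_S)\le(\min\{N,P\}+1)\mathcal E_*$. If $1\le m<P$ and $\mathcal E_*\le\kappa_{P-m}/2$, then some $S$ satisfies $\mathcal E(I,I_S)\le2(m+1)\mathcal E_*$.*

*(ii) Some set $R$ satisfies $\mathcal E(I_R,K^{1/2})\le(3+2\tau)\mathcal E_*$.*

*(iii) Let $m\ge1$, $1\le a<P$ and $W=\operatorname{diag}(\min\{\kappa_k,\kappa_{a+1}\})^{1/2}$. Some set $R$ satisfies*

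$$\mathcal E(I_R,W)\le(1+2m)\mathcal E_*+2H(a)+2\kappa_{a+1}\tau/m.$$

*Proof.* Let $\Omega=\operatorname{diag}(\omega_k)\succeq0$ satisfy $A^*A+\Omega\succ0$. Apply Lemma A.1 to the matrix $X$ obtained by placing the nonzero rows of $\Omega^{1/2}$ below $A$. A sample consists of a set $R$ of rows of $A$ and the rows of $\Omega^{1/2}$ outside a set $S$, where $|R|=|S|$. Its probability is proportional to

$$|\det A_{RS}|^2\prod_{k\notin S}\omega_k. \tag{9}$$

Define $G_{RS}y:=B\binom y0$. This vector equals $A_{RS}^{-1}y_R$ on $S$ and vanishes elsewhere. By Lemma A.1,

$$\mathbb E_{\mathrm s}G_{RS}=(A^*A+\Omega)^{-1}A^*. \tag{10}$$

Given $S$, the set $R$ is volume sampled from the matrix formed by the columns of $A$ in $S$. The same lemma gives

$$\mathbb E_{\mathrm s}[G_{RS}\mid S]=(AI_S)^+. \tag{11}$$

If $\Omega\succ0$, put $\widetilde A=A\Omega^{-1/2}$. Then (9) is proportional to $|\det\widetilde A_{RS}|^2$. Applying the lemma to the adjoint of the rows of $\widetilde A$ in $R$ gives

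$$G_R:=\mathbb E_{\mathrm s}[G_{RS}\mid R]=\Omega^{-1/2}(I_R\widetilde A)^+I_R. \tag{12}$$

Both (11) and (12) are diagonally weighted estimators. It suffices to bound their average errors.

*Part (i).* We may assume $N\le P$. Indeed, if $N>P$, write $A=UA'$ with $U^*U=I$ and $A'$ square. Passing to the data $U^*y$ changes neither $C$ nor the estimators (11).

Take $\Omega=I_J$ for an index set $J$. Since $BX=I$, we have $G_{RS}y-z=B\binom{\xi}{-z_J}$, which has covariance $BB^*$. Lemma A.1, (11) and Jensen's inequality give

$$\mathbb E_{\mathrm s}\mathcal E(I,I_S)\le(N+|J|-P+1)\operatorname{tr}\big[K(A^*A+I_J)^{-1}\big].$$

The first claim follows by taking all indices in $J$.

For the second claim, let $J$ consist of the last $m$ indices and let $F$ be its complement. Then $\operatorname{tr}(I_FC)\le\mathcal E_*/\kappa_{P-m}\le1/2$, so $C^{1/2}I_FC^{1/2}\preceq I/2$. Hence $A^*A+I_J=C^{-1}-I_F\succeq C^{-1}/2$, and the claim follows.

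*Common step for (ii) and (iii).* Suppose that $\Omega\succeq I$. The residual $v=y-Az_*=(I+AA^*)^{-1}y$ satisfies $\mathbb E\|v\|^2=\tau$, and $z_*$ has covariance $I-C\preceq I$. Since

$$G_Ry-z_*=G_Rv-(I-G_RA)z_*,$$

identity (7) bounds the error of $G_R$ by

$$\mathcal E_*+2\|K^{1/2}(I-G_RA)\|_F^2+2\,\mathbb E\|G_Rv\|_K^2. \tag{13}$$

We have $I-G_RA=\Omega^{-1/2}Q_R\Omega^{1/2}$, where $Q_R$ is the orthogonal projector onto $\ker(I_R\widetilde A)$. By (10),

$$\mathbb E_{\mathrm s}[\Omega^{-1/2}Q_R\Omega^{-1/2}]=(A^*A+\Omega)^{-1}\preceq C.$$

Consequently,

$$\mathbb E_{\mathrm s}\|K^{1/2}\Omega^{-1/2}Q_R\|_F^2\le\mathcal E_*. \tag{14}$$

*Part (ii).* Take $\Omega=I$. For fixed $v$, Jensen's inequality and the second claim of Lemma A.1 give $\mathbb E_{\mathrm s}\|G_Rv\|_K^2\le\|v\|^2\mathcal E_*$. Insert this and (14) into (13).

*Part (iii).* Put $t=\kappa_{a+1}/m$ and $\omega_k=\max\{m,\kappa_k/t\}$. Then $K\preceq t\Omega$, and $K^{1/2}\Omega^{-1/2}$ is a constant multiple of the stated $W$. We have $t\omega_k=\kappa_k$ for $k\le a$ and $\omega_k=m$ for $k>a$. Splitting the columns at $a$ gives

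$$\|K^{1/2}(I-G_RA)\|_F^2=\sum_k\omega_k\|K^{1/2}\Omega^{-1/2}Q_R\mathbf e_k\|^2\le H(a)+m\|K^{1/2}\Omega^{-1/2}Q_R\|_F^2.$$

By (14), its average is at most $H(a)+m\mathcal E_*$.

Next let $L=\widetilde A\widetilde A^*$. By Cauchy–Binet, $R$ has probability $\det L_{RR}/\det(I+L)$. For fixed $v$,

$$1+\mathbb E_{\mathrm s}[v_R^*L_{RR}^{-1}v_R]\le\frac{\sum_R\det(L+vv^*)_{RR}}{\det(I+L)}=\frac{\det(I+L+vv^*)}{\det(I+L)}\le1+\|v\|^2.$$

This inequality also follows from Mutný et al. (2020, Theorem 1 and Remark 1). Since

$$\|G_Rv\|_K^2\le t\|\Omega^{1/2}G_Rv\|^2=t\,v_R^*L_{RR}^{-1}v_R,$$

the last term in (13) has average at most $2t\tau$. ∎

We turn to the building block of the lower bounds. Fix

$$s=P^2,\qquad \Gamma=20\sqrt{\operatorname{tr}K/\kappa_P}\ge20.$$

For an ordered index set $\mathcal J=\{j_1,\dots,j_q\}$, a bar denotes the average over $\mathcal J$. The *chain on $\mathcal J$* consists of the measurements

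$$y_i=s(z_{j_i}-z_{j_{i+1}})+\xi_i,\qquad1\le i<q. \tag{15}$$

Form the partial sums $-s^{-1}\sum_{l<i}y_l$, for $1\le i\le q$, and subtract their mean. This gives linear estimates

$$\widetilde z_j=z_j-\bar z+n_j,\qquad \mathbb E|n_j|^2\le q/s^2\le P^{-3}\qquad(j\in\mathcal J), \tag{16}$$

where $n_j$ is a combination of the $\xi_i$ with coefficients of size at most $1/s$. Note that $\mathbb E|\bar z|^2=1/q$.

The next lemma shows that one very noisy measurement of $\bar z$ destroys this accuracy, however small a positive weight it receives. Let $\mathcal H$ be the linear span of the $z_j$, $j\in\mathcal J$, and the noise variables in (15).

**Lemma A.3 (Weighted fits on a chain).** *Let $Y=\bar z+\nu$, where $\nu\perp\mathcal H$ and $\mathbb E|\nu|^2\ge\Gamma^2$. Fix $d_i\ge0$, $\lambda>0$ and a set $S$. Suppose that $\widehat z_{\mathcal J}$ minimizes*

$$\sum_{i<q}d_i\,|y_i-s(x_{j_i}-x_{j_{i+1}})|^2+\lambda|\bar x-Y|^2 \tag{17}$$

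*among vectors that vanish outside $S$. Then either $\mathcal E\ge\operatorname{tr}K$, or*

$$\mathbb E|\epsilon_j-t\bar\epsilon+\chi|^2\ge\frac14 \tag{18}$$

*for all $j\in\mathcal J$, all $t\in[0,1/20]$, and all $\chi\perp\mathcal H$ with $\mathbb E|\chi|^2\le1$.*

*Proof.* The links with $d_i>0$ divide $\mathcal J$ into connected segments. Call the indices in $\mathcal J\setminus S$ anchors.

Suppose that some segment has no anchor. Adding a constant on that segment changes $\bar x$ without changing the sum in (17). Every minimizer therefore has $\bar x=Y$, so $\bar\epsilon=\nu$. It follows that $\mathcal E\ge\kappa_P\mathbb E|\bar\epsilon|^2\ge\operatorname{tr}K$.

Now suppose that every segment has an anchor. The sum in (17) is then strictly convex in the free variables. Let $x^0$ be its minimizer and put $\epsilon^0=x^0-z_{\mathcal J}$. This vector is linear in $z_{\mathcal J}$ and the chain noise.

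When that noise vanishes, $\epsilon^0$ minimizes $\sum_i d_i|\epsilon^0_{j_i}-\epsilon^0_{j_{i+1}}|^2$ subject to $\epsilon_j^0=-z_j$ at the anchors. On each segment, it is constant beyond the outermost anchors. Between consecutive anchors, the quantity $d_i(\epsilon^0_{j_i}-\epsilon^0_{j_{i+1}})$ is constant, so $\epsilon^0$ is a convex combination of its two anchor values. Hence

$$\epsilon_j^0=-p_j^{\mathsf T}z_{\mathcal J}+(\text{chain noise}),$$

where $p_j$ is a probability vector with at most two nonzero entries. In particular, $\|p_j\|\ge1/\sqrt2$, and the average $\bar p$ of these vectors has $\|\bar p\|\le1$.

The last term in (17) is a rank-one update. By the Sherman–Morrison formula, $\widehat z_{\mathcal J}=x^0+u(Y-\bar x^0)$ for a deterministic vector $u$. Thus $\epsilon_{\mathcal J}=\epsilon^0+u(\nu-\bar\epsilon^0)$. Writing $u'=u_j-t\bar u$, we obtain

$$\epsilon_j-t\bar\epsilon+\chi=-\big(p_j-(u'+t)\bar p\big)^{\mathsf T}z_{\mathcal J}+(u'\nu+\chi)+(\text{chain noise}).$$

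The three terms are mutually orthogonal. If $|u'|\ge1/10$, the second has $L^2$ norm at least $\Gamma/10-1\ge1$. Otherwise, the first has norm at least $1/\sqrt2-3/20>1/2$. This proves (18). ∎

### A.2 Proofs of Proposition 2.1 and Theorem 3.1

*Proof of Proposition 2.1.* Write $A^*A=\sum_is_i^2v_iv_i^*$ in an orthonormal eigenbasis, and let $\Pi$ project onto the $v_i$ with $s_i\ge1$. For $D=I$ and $W'=\Pi$, the error $\epsilon$ has covariance

$$\sum_i\min\{1,s_i^{-2}\}\,v_iv_i^*\preceq2C.$$

On the uniform grid, two Fourier columns are equal if their indices agree modulo $N$, and orthogonal otherwise. So $A^*A$ has one rank-one block for each residue class. Let $S$ be the union of the classes whose nonzero eigenvalue is at least one. Then $AI_S=A\Pi$, and $W'=I_S$ gives the same estimator. ∎

*Proof of Theorem 3.1.* By (8), the zero estimator has ratio at most $\operatorname{tr}K/T(N)$. Together with Lemma A.2(i), this proves the upper bound.

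For the lower bound, put $n=\min\{N,P\}$. Let $A$ consist of the chain on $\mathcal J=\{1,\dots,n\}$, the measurement $y_n=\bar z/\Gamma+\xi_n$, and $N-n$ zero rows. By (16),

$$\mathcal E_*\le\frac{2\operatorname{tr}K}{n}+T(n)\le\frac{3\operatorname{tr}K}{M_1}.$$

For $D=I$, Lemma A.3 applies with $d_i=1$, $\lambda=\Gamma^{-2}$, $Y=\Gamma y_n$ and $S=\{k:W_{kk}\ne0\}$. Either $\mathcal E\ge\operatorname{tr}K$, or $\mathbb E|\epsilon_k|^2\ge1/4$ for every $k\le n$. The other coordinates do not enter the data, so they have $\mathbb E|\epsilon_k|^2\ge1$. In both cases $\mathcal E\ge\operatorname{tr}K/4$. ∎

### A.3 Proof of Theorem 4.1

*Proof of Theorem 4.1 (Upper bound).* Put $m=M_2+1$, which is not admissible. Since $1+20m\le41M_2$, it suffices to find weights with $\mathcal E\le(1+20m)\mathcal E_*$.

Lemma A.2(i) provides them if $m\ge P$, or if $m<P$ and $\mathcal E_*\le\kappa_{P-m}/2$. Lemma A.2(ii) provides them if $\tau<m$.

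In the remaining case, put $a=\lfloor\tau/m\rfloor\ge1$. Then $am\le\tau\le N$, and (8) gives $T(N-am)\le\mathcal E_*$. Since $m$ is not admissible,

$$H(a)<m\,[\,T(N-am)+\kappa_{P-m}\,]\le3m\mathcal E_*.$$

If $a\ge P$, the zero estimator has error $H(a)$, which is small enough. If $a<P$, then $\kappa_{a+1}\tau/m\le2a\kappa_{a+1}\le2H(a)$. Lemma A.2(iii) now gives

$$\mathcal E\le(1+2m)\mathcal E_*+6H(a)\le(1+20m)\mathcal E_*.\qquad∎$$

*Proof of Theorem 4.1 (Lower bound).* Since $\rho_2\ge1$, we may assume that $m:=M_2>200$.

**Step 1: Choice of sizes.** Take $a$ as in (6). Replacing it by $\min\{a,P\}$ preserves (6), so assume $a\le P$. Set

$$\ell=\lfloor m/4\rfloor,\qquad b=\lceil a/8\rceil,\qquad n=\min\{P,N-b\ell\},\qquad h=H(2b).$$

We claim that

$$2b+\ell\le n,\qquad \kappa_{n-\ell+1}+T(n)\le h/\ell. \tag{19}$$

If $n=P$, then $2b+\ell\le P/2+2\le P$ and $\kappa_{n-\ell+1}+T(n)\le\kappa_{P-m}$. If $n<P$, then

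$$n-\ell\ge N-2a\ell\ge N-am/2\ge am/2\ge2b,$$

and $\kappa_{n-\ell+1}+T(n)\le T(n-\ell)\le T(N-am)$. In both cases, (6) bounds the sum in (19) by $H(a)/m\le H(8b)/m\le4h/m\le h/\ell$.

**Step 2: The matrix.** Define the disjoint sets

$$\mathcal I=\{1,3,\dots,2b-1\},\qquad \mathcal J=\{2,4,\dots,2b\}\cup\{n-\ell+1,\dots,n\},$$

so that $q=|\mathcal J|=b+\ell$. Put $\eta=(\Gamma\sqrt{b\ell^3})^{-1}$, and note that $\eta\ell\le1/20$. Let $c_1=1$ if $\kappa_1\ge h/3$, and $c_1=0$ otherwise. Let $c_k=0$ for $k>1$.

The rows of $A$ are:

- the chain (15) on $\mathcal J$;
- one measurement of $sz_k$, with its own noise, for each $2b<k\le n-\ell$;
- for each $k\in\mathcal I$, a group of $\ell$ measurements

$$y_{ki}=z_k-c_kz_2+\eta\,i\,\bar z+\xi_{ki},\qquad1\le i\le\ell. \tag{20}$$

This uses $n-b-1+b\ell\le N$ rows. Any remaining rows are zero. The term $c_1z_2$ will pass the error of the chain on to the first coefficient when that coefficient dominates the prior.

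**Step 3: The Bayes error.** Use (16) on $\mathcal J$, divide the direct measurements by $s$, and estimate the coordinates beyond $n$ by zero. For $k\in\mathcal I$, use $\widetilde z_k=\ell^{-1}\sum_iy_{ki}+c_k\widetilde z_2$. Then

$$\widetilde z_k-z_k=\frac1\ell\sum_i\xi_{ki}+\Big(\eta\frac{\ell+1}2-c_k\Big)\bar z+c_kn_2.$$

The mean squared errors are at most $2/\ell+P^{-3}$ on $\mathcal I$, at most $1/\ell+P^{-3}$ on $\mathcal J$, and at most $P^{-3}$ on the directly measured coordinates. Using (19) and $\operatorname{tr}K\le Ph$, we get

$$\mathcal E_*\le\frac{2h}\ell+\kappa_{n-\ell+1}+T(n)+P^{-3}\operatorname{tr}K\le\frac{4h}\ell. \tag{21}$$

It remains to prove that every diagonal pair has

$$\mathcal E(D,W)\ge h/12. \tag{22}$$

Fix such a pair. Let $S=\{k:W_{kk}\ne0\}$, and let $d_{ki}$ be the squared modulus of the data weight on row (20). Call a row active if its weight is nonzero. The estimator is linear in the active measurements, and it minimizes $\|D(Ax-y)\|^2$ among vectors supported on $S$.

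**Step 4: Fits that do not average.** Suppose that each group with $k\in\mathcal I\cap S$ has at most one active row. A coordinate $z_k$ with $k\in\mathcal I$ occurs only in its own group. Its error therefore has the form

$$\epsilon_k=(g-1)z_k+g\,\xi_{ki}+(\text{orthogonal terms}),$$

where $g=0$ if $k\notin S$ or the group has no active row. Hence $\mathbb E|\epsilon_k|^2\ge|g-1|^2+|g|^2\ge1/2$. Since $\sum_{k\in\mathcal I}\kappa_k\ge h/2$, we obtain $\mathcal E\ge h/4$.

**Step 5: Fits that average.** Suppose instead that some group with $k\in\mathcal I\cap S$ has at least two active rows. If $c_1=1$ and either $1\notin S$ or group 1 has no active row, then $\mathcal E\ge\kappa_1\ge h/3$. We may exclude these cases. In particular, $c_k=0$ whenever $k\notin S$.

For $k\in\mathcal I\cap S$ with an active row, put $\iota_k=\sum_i i\,d_{ki}/\sum_id_{ki}$. For the other $k\in\mathcal I$, put $\iota_k=0$. Minimize the objective over all free coordinates outside $\mathcal J$. The direct measurements then contribute a term independent of $x_{\mathcal J}$. Group $k$ contributes

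$$\sum_id_{ki}\,|y_{ki}-y_k^\circ-\eta(i-\iota_k)\bar x|^2,$$

where $y_k^\circ$ is the $d_{ki}$-weighted mean of the group in the first case and zero in the second.

Expanding the squares shows that the groups together contribute $\lambda|\bar x-Y|^2$, plus a term independent of $x$. Here

$$\lambda=\eta^2\sum_{k,i}d_{ki}(i-\iota_k)^2,\qquad
Y=\sum_{k,i}g_{ki}y_{ki},\qquad
g_{ki}=\frac{\eta\,d_{ki}(i-\iota_k)}\lambda.$$

The group with two active rows ensures that $\lambda>0$. We have $\sum_{k,i}g_{ki}\,\eta i=1$, and $\sum_ig_{ki}=0$ for $k\in S$. Substituting (20) therefore gives

$$Y=\bar z+\nu,\qquad
\nu=\sum_{k\in\mathcal I\setminus S}\Big(\sum_ig_{ki}\Big)z_k+\sum_{k,i}g_{ki}\xi_{ki}.$$

Thus $\nu\perp\mathcal H$. By the Cauchy–Schwarz inequality,

$$\mathbb E|\nu|^2\ge\sum_{k,i}g_{ki}^2\ge\frac1{\eta^2b\ell^3}=\Gamma^2.$$

Lemma A.3 applies. Its first alternative implies (22), so assume (18).

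If $c_1=0$, use (18) with $t=0$ and $\chi=0$. Since the $\kappa_k$ are nonincreasing,

$$\mathcal E\ge\frac14(\kappa_2+\kappa_4+\dots+\kappa_{2b})\ge\frac{h-\kappa_1}8\ge\frac h{12}.$$

If $c_1=1$, the normal equation for $x_1$ reads

$$\epsilon_1=\epsilon_2-\eta\iota_1\bar\epsilon+\chi,\qquad
\chi=\frac{\sum_id_{1i}\xi_{1i}}{\sum_id_{1i}}.$$

Here $0\le\eta\iota_1\le1/20$, $\chi\perp\mathcal H$ and $\mathbb E|\chi|^2\le1$. So (18) gives $\mathcal E\ge\kappa_1/4\ge h/12$.

This proves (22). Together with (21), it gives

$$\rho_2\ge\frac\ell{48}\ge\frac{m-3}{192}\ge\frac m{200}.\qquad∎$$

### A.4 Proof of Corollary 4.2

Let $K=I$. If $m<P$ and $m^2\le N-P$, then (6) holds with $a=m$. Conversely, (6) implies $a\ge m$ and $m(P-N+am+1)\le a$. Hence $N-P\ge a(m-1/m)+1\ge m^2$. This proves the isotropic formula.

Now let $\kappa_k=k^{-2\gamma}$. The order of $\rho_1$ follows directly from Theorem 3.1. For $\rho_2$ we may assume that $P$ is large. Below, $c>0$ is a sufficiently small constant.

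*Case $P=\mu N$.* We have $T(N)\asymp P^{1-2\gamma}$. Also, $\operatorname{tr}K$ has order $P^{1-2\gamma}$, $\log P$ or $1$ according as $\gamma$ is below, equal to or above $1/2$. The upper bounds follow from $\rho_2\le2M_1$.

For $m\le N/4$, take $a=\lfloor N/(2m)\rfloor$. The bracket in (6) is then $O(P^{1-2\gamma})$. If $\gamma>1/2$, the bound $H(a)\ge1$ makes $\lfloor cP^{\min\{2\gamma-1,1\}}\rfloor$ admissible. If $\gamma=1/2$, the bound $H(a)\ge\log(N/(2m))$ makes $\lfloor c\log P\rfloor$ admissible. For $\gamma<1/2$, use $\rho_2\ge1$.

*Case $N=P$.* Since $T(P-am)\ge amP^{-2\gamma}$ and $H(a)\le a$, an admissible $m$ satisfies $m\le\min\{P^\gamma,P\}$. Conversely, for $a=1$ and $m\le P/2$, the bracket in (6) is at most $2m(P/2)^{-2\gamma}$. So $\lfloor cP^{\min\{\gamma,1\}}\rfloor$ is admissible.

*Case $N=\mu P$.* An admissible $m$ is less than $P$. For $\gamma<1/2$, it also satisfies $mP^{-2\gamma}\le H(a)\lesssim(P/m)^{1-2\gamma}$, so $m^{2-2\gamma}\lesssim P$.

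Conversely, take $m\le P/2$ and $a=\lfloor P/m\rfloor$. Then $T(N-am)=0$, and (6) holds whenever

$$m(P/2)^{-2\gamma}\le\max\{1,a^{1-2\gamma}\}.$$

This allows $m=\lfloor P/2\rfloor$ for $\gamma\ge1/2$, and $m=\lfloor cP^{1/(2-2\gamma)}\rfloor$ for $\gamma<1/2$. ∎

### A.5 Proofs of Theorems 5.1 and 5.2

We return to the original variables. Both proofs use the following lemma, in which $\mathbf 1_J$ is the indicator vector of $J$.

**Lemma A.4.** *Let $J$ be a set of $q\ge1$ indices and put $\kappa=\min_{k\in J}\kappa_k$. Suppose that every square submatrix of $\Psi$ is invertible, and that its rows $\psi_j$ satisfy*

$$\|\Psi\mathbf 1_J\|^2\le\sigma^2/\kappa,\qquad \max_j\|\psi_j\|^2\le\sqrt q\,\sigma^2/\kappa. \tag{23}$$

*Then $\mathcal E(D,W)\ge\kappa\sqrt q/2$ for all diagonal $D,W$.*

*Proof.* Let $R$ and $S$ be the supports of the diagonals of $D$ and $W$. Put $G=W(D\Psi W)^+D$ and $Q=I-G\Psi$, so that

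$$\mathcal E=\|QK^{1/2}\|_F^2+\sigma^2\|G\|_F^2.$$

Suppose first that $|R|\ge|S|$. Then $\Psi_{RS}$ has full column rank, so $Q\mathbf e_k=0$ for $k\in S$. Let $t=|J\setminus S|$. The omitted coordinates give $\mathcal E\ge t\kappa$. Also,

$$\sqrt q\le\|Q\mathbf 1_{J\setminus S}\|+\|G\Psi\mathbf 1_J\|
\le\sqrt{\frac t\kappa}\,\|QK^{1/2}\|_F+\frac\sigma{\sqrt\kappa}\|G\|_F
\le\sqrt{\frac{(t+1)\mathcal E}\kappa}.$$

Therefore $\mathcal E\ge\kappa\max\{t,q/(t+1)\}\ge\kappa\sqrt q/2$.

Suppose next that $|R|<|S|$. Then $\Psi_{RS}$ has full row rank, so $\psi_jG\mathbf e_j=1$ for $j\in R$. By (23), $\sigma^2\|G\|_F^2\ge|R|\kappa/\sqrt q$. Moreover, $Q$ fixes a subspace of dimension at least $q-|R|$ consisting of vectors supported on $J$. Hence

$$\mathcal E\ge\kappa(q-|R|)_++|R|\kappa/\sqrt q\ge\kappa\sqrt q.\qquad∎$$

*Proof of Theorem 5.1.* Take $\sigma^2=\kappa_P\sqrt P$ and $L=\lceil\sqrt P\rceil$. First place all $N$ nodes at the points $2\pi l/P$, $1\le l<P$, using each point at least $L$ times. Then $\Psi\mathbf 1=0$.

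Let $\Psi_0$ consist of exactly $L$ rows for each point, and let $y_0^\delta$ be the corresponding data. We have $\Psi_0^*\Psi_0=LP\,\Pi$, where $\Pi=I-\mathbf 1\mathbf 1^*/P$. Thus

$$\Psi_0^+y_0^\delta=\Pi\theta+v,\qquad v\perp\mathbf 1,\qquad \mathbb E\|v\|^2=\frac{\sigma^2(P-1)}{LP}\le\kappa_P.$$

Let $u$ be the uniform probability vector on $\{k:k>P/2\}$, so that $P\|u\|^2\le2$. The estimator $(I-\mathbf 1u^*)\Psi_0^+y_0^\delta$ has error vector $-\mathbf 1u^*\theta+v-\mathbf 1u^*v$. Therefore

$$\mathcal E_*\le P\,u^*Ku+3\,\mathbb E\|v\|^2\le5\cdot4^\gamma\kappa_P.$$

Each minor of $\Psi$ is a nonzero trigonometric polynomial in the nodes. An arbitrarily small perturbation thus makes all minors nonzero, and in particular makes the nodes distinct. By continuity, we can retain $\mathcal E_*\le6\cdot4^\gamma\kappa_P$ and $\|\Psi\mathbf 1\|^2\le\sigma^2/\kappa_P$. Every row has squared norm $P=\sqrt P\,\sigma^2/\kappa_P$. Lemma A.4 with $J=\{1,\dots,P\}$ completes the proof. ∎

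*Proof of Theorem 5.2.* Set

$$p=\lfloor\sigma^{-1/(\gamma+\zeta)}\rfloor,\qquad q=\big\lfloor\tfrac12p^{1-1/(2\gamma)}\big\rfloor,\qquad J=\{q+1,\dots,2q\}.$$

For small $\sigma$ we have $2\le2q\le p$ and $q^{-2\gamma}\asymp p^{1-2\gamma}\asymp\sigma^r$. Let $P>p$.

Choose a unitary matrix $V$ as follows. Its first $2q-1$ columns span the vectors supported on $\{1,\dots,2q\}$ that are orthogonal to $\mathbf 1_J$. Its $k$th column is $\mathbf e_{k+1}$ for $2q\le k<P$, and its last column is $\mathbf 1_J/\sqrt q$. Put $\Psi=U\Sigma V^*$, where $\Sigma=\operatorname{diag}(k^{-\zeta})$. For every unitary $U$, truncation after $p$ singular values has error at most

$$q^{-2\gamma}+T(p)+\sigma^2\sum_{k\le p}k^{2\zeta}\lesssim\sigma^r.$$

When $U$ is the unitary discrete Fourier matrix,

$$\|\Psi\mathbf 1_J\|^2=qP^{-2\zeta},\qquad
\|\psi_j\|^2=\frac1P\sum_{k\le P}k^{-2\zeta}\le2P^{-\min\{2\zeta,1/2\}}.$$

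Both inequalities in (23) then hold strictly for $P\ge\sigma^{-c}$, provided that $c=c(\gamma,\zeta)$ is large enough.

Each minor of $U\Sigma V^*$ is real analytic on the connected unitary group. It is not identically zero, because any $d$ columns of $\Sigma V^*$ are independent and their span can be rotated onto any prescribed $d$ coordinates. A small perturbation of $U$ therefore makes all minors nonzero while preserving (23). Lemma A.4 gives

$$\mathcal E(D,W)\ge\tfrac12(2q)^{-2\gamma}\sqrt q\asymp\sigma^{\,r\left(1-\frac1{4\gamma}\right)}.\qquad∎$$
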